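# A Necessary and Sufficient Condition for Strong Consistency of BRPA Estimators with a Fixed or Growing Number of Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the best-$r$-point-average (BRPA) estimator of a well-separated maximizer of a regression function on a compact convex set. The errors are i.i.d. with an arbitrary continuous distribution. The design is i.i.d. or an equidistributed fixed sequence, and it visits every near-optimal level set with positive frequency. The number $r_n$ of averaged points is any nondecreasing sequence with $r_n/n\to0$. In this setting the estimator is shown to be strongly consistent if and only if it is asymptotically unbiased and passes an explicit series test involving only $r_n$ and the error tail. It follows that Gnedenko's tail condition guarantees strong consistency exactly when $\liminf r_n/\log\log n>0$. For fixed $r$, complete convergence is also characterized.

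**Key words:** BRPA estimator, nonparametric regression, intermediate order statistics, strong consistency, series test

Let the observations follow the model
$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,2,\dots,\tag{1}$$
where $m$ is a measurable function on a compact convex set $D\subset\mathbf R^d$ with nonempty interior, the $X_i\in D$ are design points, and the $\varepsilon_i$ are i.i.d. errors with distribution function $F$. We want to locate the unique maximizer $x_0$ of $m$. The BRPA method does this without estimating $m$. If $X_{[i]}$ is the design point attached to the $i$-th smallest of $Y_1,\dots,Y_n$, the estimator is
$$\hat x_n=\frac1{r_n}\sum_{i=0}^{r_n-1}X_{[n-i]}.\tag{2}$$

The method goes back to Changchien [1]. Chen, Huang and Huang [2] proved weak consistency and rates in probability, and their results were extended by Bai and Huang [3], Wu and Wang [4], and Bai, Chen and Wu [5]. Write $\bar F=1-F$ and $\omega(F)=\sup\{x:F(x)<1\}$. The tail condition relevant to weak consistency is Gnedenko's [6] condition for stability of maxima:
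$$\lim_{x\uparrow\omega(F)}\bar F(x+\delta)/\bar F(x)=0\quad\text{for every }\delta>0.\tag{3}$$
Zhu and Gao [7] obtained strong consistency when $r_n=r$ is fixed, the design density is bounded away from zero, and the errors have a density with $\omega(F)<\infty$.

For $r=1$ and a random design, (2) is pure random search with noisy evaluations. Devroye and Krzyżak [8] relate the weak and strong convergence of that procedure to the stability of the extremes of the noise. Almost sure stability of maxima is decided by a classical integral test; see Barndorff-Nielsen [9] and Resnick and Tomkins [10]. Averages of a growing number of best points were analyzed without noise by Meunier et al. [11].

Here we remove the assumption $\omega(F)<\infty$, allow $r_n$ to grow, and give a condition that is both necessary and sufficient. It shows exactly how much averaging a given error tail requires.

## 1 Main Results and Their Proofs

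Let $\|\cdot\|$ be the Euclidean norm, and let $\mu$ be a probability measure on $D$ with a positive density. For $\delta>0$ and $n\ge2$ put
$$A(\delta)=\{x\in D:m(x_0)-m(x)\le\delta\},\qquad u_n=\min\{x:\bar F(x)\le1/n\},\qquad \rho_n(\delta)=n\bar F(u_n+\delta).$$
The "$r$ best" points of a sample are those with the $r$ largest responses. We use the following conditions.

**A1** The maximum of $m$ is attained at $x_0$ and nowhere else.

**A2** Every $A(\delta)$ has positive Lebesgue measure, and $\sup_{x\in A(\delta)}\|x-x_0\|\to0$ as $\delta\to0$.

**B1** The sequence $X_1,X_2,\dots$ is nonrandom, its empirical distributions converge weakly to $\mu$, and
$$\liminf_{n\to\infty}n^{-1}\#\{i\le n:X_i\in A(\delta)\}>0\quad\text{for every }\delta>0.\tag{4}$$

**B2** The $X_i$ are i.i.d. with law $\mu$ and are independent of the errors.

**C** The errors are i.i.d. and $F$ is continuous.

**R** The integers $r_n$ are nonrandom and nondecreasing, $1\le r_n\le n$, and $r_n/n\to0$.

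In the rest of the paper we assume A1, A2, C, R, and either B1 or B2.

**Theorem 1** The following statements are equivalent.

(i) For every $\delta>0$,
$$\sum_{n\ge2}\frac1n\left\{e^{-\delta}\rho_n(\delta)\right\}^{r_n}<\infty.\tag{5}$$

(ii) $\hat x_n-E\hat x_n\to0$ almost surely.

(iii) $\hat x_n-b_n\to0$ almost surely for some nonrandom sequence $b_n$.

In particular, $\hat x_n\to x_0$ almost surely if and only if (i) holds and $E\hat x_n\to x_0$.

From now on, "(5) holds" means that it holds for every $\delta>0$. The next theorem deals with the bias.

**Theorem 2** (a) If (3) holds, then $\hat x_n\to x_0$ in probability, and the convergence is almost sure if and only if (5) holds.

(b) If (3) fails, then $E\hat x_n\not\to x_0$ whenever $x_0$ is a boundary point of $D$. The same happens for some concave quadratic $m$ with an interior maximizer. Hence, for a given design, $\hat x_n$ is strongly consistent for every $m$ allowed by our conditions if and only if both (3) and (5) hold.

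(c) Under B2, for each given $m$, we have $\hat x_n\to x_0$ almost surely if and only if (5) holds and
$$E(X_1\mid Y_1>y)=\frac{\int x\,\bar F(y-m(x))\,\mu(dx)}{\int\bar F(y-m(x))\,\mu(dx)}\longrightarrow x_0\quad\text{as }y\uparrow m(x_0)+\omega(F).\tag{6}$$

**Corollary 1** (a) Suppose that $F$ has a positive nondecreasing hazard rate $\lambda$ on some nonempty interval $(x_1,\omega(F))$. Then (5) holds if and only if $r_n\lambda(u_n)/\log\log n\to\infty$.

(b) Fix $m$, the design and $(r_n)$. Then $\hat x_n\to x_0$ almost surely for every continuous $F$ satisfying (3) if and only if $\liminf r_n/\log\log n>0$.

**Corollary 2** Let $r_n=r$ for all large $n$, and consider the condition
$$\int\bar F(x-\delta)^{-\sigma}\,dF(x)<\infty\quad\text{for every }\delta>0.\tag{7}$$

(a) $\hat x_n\to x_0$ almost surely if and only if (7) holds with $\sigma=1$.

(b) $\sum_nP(\|\hat x_n-x_0\|>\tau)<\infty$ for every $\tau>0$ if and only if (7) holds with $\sigma=2$. The "if" part also holds for nonrandom triangular designs $X_{n1},\dots,X_{nn}$ satisfying (4).

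**Remark 1** Conditions A1 and A2 are those of [7]. Condition B1 is our precise form of the fixed design assumption made there; (4) is automatic when $m$ is continuous at $x_0$. If $\omega(F)<\infty$, then (3), (5) and (7) hold trivially. Thus Theorem 2(a) contains the theorem of [7], and Corollary 2(b) covers its triangular version.

**Remark 2** We claim no novelty for weak consistency with fixed $r$ (see [2–4]), or for the case $r=1$ of Corollary 2(a) (compare [8]). Condition (7) with $\sigma=1$ is the classical test of [9,10]. The main new point is the criterion (5) for general $r_n$, with its necessity for each individual $m$. The scale $\log\log n$ also appears in Devroye's [12] criterion for strong pointwise consistency of nearest neighbor regression.

For the proofs we normalize so that $x_0=0$, $m(x_0)=0$, and $\|x\|\le1$ on $D$. By C, ties among the responses have probability zero. For each $\delta>0$ there is $p=p(\delta)\in(0,1)$ such that
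$$\sum_{i\le n}P(X_i\in A(\delta))\ge5pn\quad\text{for all large }n.\tag{8}$$

Define
$$q_j(\delta)=\sup\{\bar F(x+\delta)/\bar F(x):2^{-j-1}<\bar F(x)\le2^{-j}\}\qquad(j\ge0),$$
and $q_j(\delta)=0$ for $j<0$. Condition (3) says that $q_j(\delta)\to0$ for every $\delta$. Since $\bar F(u_n)=1/n$,
$$\rho_n(\delta)\le q_j(\delta)\le2\rho_{2^j}(\delta)\qquad(j\ge1,\ 2^j\le n<2^{j+1}).\tag{9}$$

We always write $N=2^j$ and $k=2^\kappa$, with integers $j,\kappa\ge0$. Put
$$I_{j\kappa}=\{n:N\le n<2N,\ k\le r_n<2k\},\qquad J_\kappa=\{j:I_{j\kappa}\ne\emptyset\}.$$
The nonempty sets $I_{j\kappa}$ are called blocks. By R, each $J_\kappa$ is an interval of integers. For blocks we have $\kappa\le j$, and $k/N\to0$ as $j\to\infty$. For any interval $J$ of integers, any integer $l$, and any numbers $a_j\in[0,1]$,
$$\sum_{j\in J}a_{j+l}\le|l|+\sum_{j\in J}a_j.\tag{10}$$
Finally, for $\delta,\eta,\theta>0$ let
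$$S(\delta,\eta,\theta)=\sum_{\kappa\ge0}e^{-\eta k}\sum_{j\in J_\kappa}q_j(\delta)^{\theta k}.$$
This quantity is nonincreasing in each argument.

We need four lemmas. The first shows that a constant factor in the exponent does not affect the series test.

**Lemma 1** Fix any $\theta>0$. Then (5) holds if and only if $S(\delta,\eta,\theta)<\infty$ for all $\delta,\eta>0$.

**Proof** We first show that the second property does not depend on $\theta$. Let $M\ge1$ be an integer, let $2^{-j-1}<\bar F(x)\le2^{-j}$, and suppose that $t=\bar F(x+M\delta)/\bar F(x)>0$. Then $t$ is the product of the $M$ factors $\bar F(z+\delta)/\bar F(z)$ with $z=x,x+\delta,\dots,x+(M-1)\delta$. Take a $z$ with the largest factor, and let $l\ge0$ satisfy $2^{-j-l-1}<\bar F(z)\le2^{-j-l}$. Then
$$t\le q_{j+l}(\delta)^M,\qquad t\le\bar F(z)/\bar F(x)\le w_l:=\min(1,2^{1-l}).$$
Taking the geometric mean of these bounds gives
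$$q_j(M\delta)^{\theta k}\le\sum_{l\ge0}w_l^{\theta/2}q_{j+l}(\delta)^{M\theta k/2}.$$
By (10),
$$S(M\delta,\eta,\theta)\le\sum_{l\ge0}w_l^{\theta/2}\Big\{S(\delta,\eta,M\theta/2)+l\sum_\kappa e^{-\eta k}\Big\}.$$
Since $M$ and $\delta$ are arbitrary, the property for one value of $\theta$ implies it for all values.

By (9), the series (5) is at most $S(\delta,\delta,1)$. This proves the "if" part.

Conversely, assume (5) and let $0<\delta<\log2$. Suppose that $j,j+1\in J_\kappa$ and $s=\bar F(x)\in(2^{-j-1},2^{-j}]$. For large $j$, every integer $n\in[e^{-\delta}/s,1/s]$ satisfies $N/2<n<2N$, $r_n<2k$ and $u_n\le x$. Hence $\rho_n(\delta)\ge e^{-\delta}\bar F(x+\delta)/\bar F(x)$. The reciprocals of these integers sum to at least $\delta/2$ when $j$ is large. Taking the supremum over $x$, we get
$$\frac\delta2\{e^{-2\delta}q_j(\delta)\}^{2k}\le\sum_{N/2<n<2N}\frac1n\{e^{-\delta}\rho_n(\delta)\}^{r_n}.$$
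For each $j$, at most one $\kappa$ has $j,j+1\in J_\kappa$. This requirement omits at most one element of each $J_\kappa$. Therefore $S(\delta,4\delta,2)<\infty$ for all small $\delta$, and monotonicity of $S$ finishes the proof. ∎

The second lemma limits the number of poor points among the best ones. Comparing them with points of $A(\delta)$ through the upper order statistics of the errors is the idea used in [7].

**Lemma 2** Let $2k\le pN$, and let $h$ be an integer with $1\le h\le k$. Let $G$ be the event that at least $pN$ of $X_1,\dots,X_N$ lie in $A(\delta)$. Let $H$ be the event that, for some $n\in[N,2N)$, at least $h$ of the $2k$ best of the first $n$ points lie outside $A(2\delta)$. Then, with $K=e^2(10/p)^3$,
$$P(G\cap H)\le K^k\sum_{l\ge0}4^{-lk}q_{j-\kappa-l}(\delta)^h.$$
Moreover, $P(G^c)\le e^{-pN}$ for large $N$.

**Proof** The last assertion follows from (8) and Chernoff's bound.

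Condition on a design for which $G$ occurs. Let $M\ge pN$ be the number of $i\le N$ with $X_i\in A(\delta)$, and let $\xi$ be the $2k$-th largest of their errors. Then $V=\bar F(\xi)$ is distributed as the $2k$-th smallest of $M$ independent uniform variables, so
$$EV^{3k}=\prod_{i=0}^{3k-1}\frac{2k+i}{M+1+i}\le\Big(\frac{5k}{pN}\Big)^{3k}.$$
At least $2k$ of $Y_1,\dots,Y_N$ are at least $\xi-\delta$. A point counted in $H$ therefore has $\varepsilon_i>\xi+\delta$. The errors of points outside $A(2\delta)$ are independent of $\xi$, and hence
$$P(H\mid\xi)\le\{2N\bar F(\xi+\delta)\}^h/h!.$$

Let $\Omega_0=\{V\le k/N\}$, and let $\Omega_l=\{2^{l-1}k/N<V\le2^lk/N\}$ for $l\ge1$. Markov's inequality gives $P(\Omega_l)\le(10/p)^{3k}8^{-lk}$, a bound that is trivial for $l=0$. On $\Omega_l$,
$$\bar F(\xi+\delta)\le2^l(k/N)\,q_{j-\kappa-l}(\delta);$$
for $l=0$ we use $\xi\ge u_{N/k}$. Since $(2k)^h/h!\le e^{2k}$ and $2^{lh}\le2^{lk}$, summing over $l$ proves the lemma. ∎

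The third lemma is a maximal inequality valid for every continuous error distribution. Let $\phi:D\to[0,1]$ be measurable and vanish on $A(2\delta)$, and put
$$Z_n=\frac1{r_n}\sum_{i=0}^{r_n-1}\phi(X_{[n-i]}).$$

**Lemma 3** For every $\tau>0$ there are constants $K_1\ge1$ and $c>0$, and nonrandom numbers $z_n$, such that for all but finitely many blocks
$$P\Big(\max_{n\in I_{j\kappa}}|Z_n-z_n|>\tau\Big)\le K_1e^{-ck}.$$

**Proof** Fix a power of two $M\ge\max\{1,8/(p\tau)\}$, and put $c=p/(7M^2)$. We may assume that $3k<N$ and that (8) holds at $N$. By enlarging $K_1$, we may also assume $k\ge M$. Put $\Delta=k/M$.

By Bernstein's inequality, a sum of independent $[0,1]$-valued variables with total mean at most $3k/p$ is within $\Delta$ of its mean, except with probability at most $2e^{-ck}$. We apply this to a collection of sums whose size is bounded in terms of $M$ alone, and we work outside the union of the exceptional events.

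For $N\le t\le n<2N$ and $1\le r\le3k$, let $y(n,r)$ be the largest $y$ with $\sum_{i\le n}P(Y_i\ge y)=r$. Define
$$L(t,n,r)=\sum_{i\le t}\phi(X_i)1\{i\text{ is among the }r\text{ best of the first }n\},$$
$$L'(t,n,r)=\sum_{i\le t}\phi(X_i)1\{Y_i\ge y(n,r)\},\qquad\bar L(t,n,r)=EL'(t,n,r).$$
Both $L$ and $\bar L$ are nonincreasing in $n$, and $0\le\bar L\le r$. The set of the $r$ best indices and the set $\{i\le n:Y_i\ge y(n,r)\}$ are nested. Therefore
$$|L-L'|\le\big|\#\{i\le n:Y_i\ge y(n,r)\}-r\big|.\tag{11}$$
For any one triple $(t,n,r)$, two applications of Bernstein's inequality thus give $|L-\bar L|\le2\Delta$.

Restrict $t$ to the grid $\{N+aN/M:0\le a<M\}$ and $r$ to the grid $\{k+a\Delta:0\le a<M\}$, with $a$ an integer. For each such pair, split $\{t,\dots,2N-1\}$ into at most $2M$ intervals on which $\lfloor\bar L/\Delta\rfloor$ is constant. Apply the preceding bound at the endpoints of these intervals. Monotonicity in $n$ then gives
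$$|L(t,n,r)-\bar L(t,n,r)|\le3\Delta\quad\text{for all }t\le n<2N.\tag{12}$$

Next put $y^*=y(N,3k)$. By Bernstein's inequality, at least $2k$ of $Y_1,\dots,Y_N$ are at least $y^*$. By (8), $3k\ge pN\bar F(y^*+\delta)$, so
$$E[\phi(X_i)1\{Y_i\ge y^*\}]\le\bar F(y^*+2\delta)\le3k/(pN).$$
One more application for each grid point $t$ gives
$$\sum_{t<i\le t+N/M}\phi(X_i)1\{Y_i\ge y^*\}\le(3/p+1)\Delta.\tag{13}$$

For $n\in I_{j\kappa}$, take the largest grid points $t\le n$ and $r\le r_n$, and set $z_n=\bar L(t,n,r)/r_n$. We have $0\le r_nZ_n-L(n,n,r)\le\Delta$. The $r$ best responses are all at least $y^*$, so $L(n,n,r)-L(t,n,r)$ lies between $0$ and the left side of (13). Together with (12), this yields
$$|Z_n-z_n|\le(5+3/p)\Delta/k\le8/(pM)\le\tau.\qquad∎$$

The last lemma is a lower bound. It uses two separated groups of design points, which rules out cancellation in the average. Write $\mathcal F_n=\sigma(\varepsilon_1,\dots,\varepsilon_n)$.

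**Lemma 4** Assume B1 and fix $\delta>0$. There are $\gamma>0$ and an integer $w\ge1$ such that the following holds for all large $n$ and all integers $1\le h\le\lceil r_n/2\rceil$. Put $n'=\lfloor2^{-w}n\rfloor$ and $\nu=\lceil\log_2(8n/h)\rceil$. There is an event $\Gamma\in\mathcal F_{n'}$ with $P(\Gamma)\ge1/2$ such that, for every $b\in\mathbf R^d$,
$$P\Big(\|\hat x_n-b\|\ge\frac{\gamma h}{2r_n}\ \Big|\ \mathcal F_{n'}\Big)\ge\Big(\frac{p\,q_\nu(\delta)}{256}\Big)^h1_\Gamma.$$

**Proof** Write $r=r_n$, and take $n$ so large that $r\le pn/2$. Choose $w$ with $2^{-w}\le p$. By (8), at least $4pn$ indices $i\in(n',n]$ have $X_i\in A(\delta)$. Let $t$ be the $\lceil pn\rceil$-th smallest first coordinate among these points.

The empirical distribution functions of the first coordinates of the design converge uniformly to a continuous limit. So there is $\gamma>0$ such that, for large $n$, every closed interval of length $\gamma$ contains at most $pn$ of the first coordinates of $X_1,\dots,X_n$. Among the indices just considered, let $U_0$ contain those with first coordinate at most $t$, and let $U_1$ contain those with first coordinate above $t+\gamma$. Each set has at least $pn$ elements.

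Put $s=2^{-\nu}$, $x=u_{2^\nu}$ and $\psi=\bar F(x+\delta)$. By the choice of $\nu$ and by (9),
$$h/16<ns\le h/8,\qquad s\,q_\nu(\delta)/2\le\psi\le s\le1/8.$$
We may assume $\psi>0$. For $n'<i\le n$, represent the errors as $\varepsilon_i=\zeta_i\varepsilon_i^++(1-\zeta_i)\varepsilon_i^-$. Here $\zeta_i$ is Bernoulli with mean $\psi$, and $\varepsilon_i^+$ and $\varepsilon_i^-$ have the law $F$ conditioned on $(x+\delta,\infty)$ and $(-\infty,x+\delta]$ respectively. All these variables are independent of one another and of $\mathcal F_{n'}$. Note that $P(\varepsilon_i^->x)=(s-\psi)/(1-\psi)\le s$. Call the sample obtained by setting every $\zeta_i=0$ the base sample.

Let $\Gamma$ be the event that at most $r/4$ of $\varepsilon_1,\dots,\varepsilon_{n'}$ exceed $x$. Let $\Gamma'$ be the event that at most $r/4$ of the $\varepsilon_i^-$ exceed $x$. By Markov's inequality, each has probability at least $1/2$. Condition on a base sample in $\Gamma\cap\Gamma'$, and let $T$ be the set of its $r-h$ best indices. Since $m\le0$, at most $\lfloor r/2\rfloor\le r-h$ base responses exceed $x$. So all base responses outside $T$ are at most $x$.

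For $a=0,1$, let $B_a$ be the event that $\{i:\zeta_i=1\}$ is an $h$-element subset of $U_a\setminus T$. Since $\#(U_a\setminus T)\ge pn/2\ge h$, the conditional probability of $B_a$ is at least
$$\Big(\frac{pn}{2h}\Big)^h\psi^h(1-\psi)^n\ge\Big(\frac{p\,q_\nu(\delta)}{64}\Big)^he^{-h/4}\ge\Big(\frac{p\,q_\nu(\delta)}{128}\Big)^h.$$
On $B_a$, the $h$ altered responses exceed $x$ and all other responses are unchanged. The $r$ best indices are therefore those in $T$ together with the $h$ altered ones.

Let $z$ be $ht$ plus the first coordinate of $\sum_{i\in T}X_i-rb$. The first coordinate of $r(\hat x_n-b)$ is at most $z$ on $B_0$ and at least $z+h\gamma$ on $B_1$. Hence $\|\hat x_n-b\|\ge\gamma h/(2r)$ on $B_0$ if $z\le-h\gamma/2$, and on $B_1$ otherwise. Integrating over the $\varepsilon_i^-$ costs a factor $P(\Gamma')\ge1/2$, which gives the stated bound. ∎

**Proof of Theorem 1**

*(i) implies (ii).* Fix $\delta>0$, $0<\tau<1$, and $\phi$ as in Lemma 3. Lemma 2 with $h=\lceil\tau k\rceil$ gives, for all but finitely many blocks,
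$$P\Big(\max_{n\in I_{j\kappa}}Z_n>\tau\Big)\le e^{-pN}+K^k\sum_{l\ge0}4^{-lk}q_{j-\kappa-l}(\delta)^{\tau k}.\tag{14}$$
Let $\tilde z_n$ be a median of $Z_n$. For arbitrary constants $z_n$,
$$\pi_{j\kappa}:=P\Big(\max_{n\in I_{j\kappa}}|Z_n-\tilde z_n|>2\tau\Big)\le2P\Big(\max_{n\in I_{j\kappa}}|Z_n-z_n|>\tau\Big).$$
Indeed, if the probability on the right is below $1/2$, then $|\tilde z_n-z_n|\le\tau$ throughout the block; otherwise the inequality is trivial. Use it once with the constants of Lemma 3 and once with $z_n=0$:
$$\pi_{j\kappa}\le2e^{-pN}+2\min\Big\{K_1e^{-ck},\ K^k\sum_{l\ge0}4^{-l}q_{j-\kappa-l}(\delta)^{\tau k}\Big\}.$$

Choose $\theta\in(0,1)$ so small that $K^\theta e^{-(1-\theta)c}\le e^{-c/2}$. Since $\min(a,b)\le a^{1-\theta}b^\theta$ and $t\mapsto t^\theta$ is subadditive,
$$\pi_{j\kappa}\le2e^{-pN}+2K_1e^{-ck/2}\sum_{l\ge0}4^{-\theta l}q_{j-\kappa-l}(\delta)^{\theta\tau k}.$$
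The first term is summable over the blocks because $\kappa\le j$. By (10), the sum of the second terms is at most
$$2K_1\sum_{l\ge0}4^{-\theta l}\Big\{S(\delta,c/2,\theta\tau)+\sum_\kappa(\kappa+l)e^{-ck/2}\Big\},$$
which is finite by Lemma 1. Since $\tau$ is arbitrary, the Borel–Cantelli lemma gives $Z_n-\tilde z_n\to0$ almost surely. By bounded convergence, $Z_n-EZ_n\to0$ almost surely as well.

Each coordinate function on $D$ can be written as $\phi_1-\phi_2+\phi_3$, where $\phi_1$ and $\phi_2$ are of the type just treated and $|\phi_3|\le\sup_{A(2\delta)}\|x\|$. Letting $\delta\to0$ along a sequence and using A2, we obtain (ii).

*(ii) implies (iii).* Take $b_n=E\hat x_n$.

*(iii) implies (i).* Under B2, almost every realization of the design satisfies B1. By Fubini's theorem, (iii) holds conditionally on almost every realization. So we may assume B1.

Fix $\delta>0$ and an integer $v\ge1$. For each large $j$, let $\kappa$ be determined by $2^j\in I_{j\kappa}$. Apply Lemma 4 with
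$$n=2^j,\qquad h_j=\max(1,2^{-v}k),\qquad\nu_j=j+3-\log_2h_j.$$
Since $h_j/r_n\ge2^{-v-1}$, the events $E_j=\{\|\hat x_{2^j}-b_{2^j}\|\ge2^{-v-2}\gamma\}\in\mathcal F_{2^j}$ satisfy
$$P(E_j\mid\mathcal F_{2^{j-w}})\ge\alpha_j1_{\Gamma_j},\qquad\alpha_j=\{p\,q_{\nu_j}(\delta)/256\}^{h_j},\qquad P(\Gamma_j)\ge1/2.$$
By (iii), almost surely only finitely many $E_j$ occur. Lévy's conditional Borel–Cantelli lemma, applied along each residue class modulo $w$, shows that $W=\sum_j\alpha_j1_{\Gamma_j}$ is finite almost surely. Choose $B$ with $P(W\le B)\ge3/4$. Then
$$B\ge E[W1\{W\le B\}]\ge\tfrac14\sum_j\alpha_j.$$

Since $h_j\le k$ and $h_j\le1+2^{-v}k$,
$$\alpha_j\ge\frac p{256}\,e^{-\eta k}q_{\nu_j}(\delta)^k,\qquad\eta=2^{-v}\log(256/p).$$
The indices $j$ with $2^j\in I_{j\kappa}$ are all the elements of $J_\kappa$, except possibly the first. For these indices, $\nu_j-j$ is a constant of absolute value at most $\kappa+3$. Since $\sum_\kappa(\kappa+4)e^{-\eta k}<\infty$, inequality (10) gives $S(\delta,\eta,1)<\infty$. As $v$ and $\delta$ are arbitrary, Lemma 1 yields (i).

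The final assertion follows from the equivalence and bounded convergence. ∎

**Proof of Theorem 2**

(a) Let $\phi$ be the indicator of $D\setminus A(2\delta)$. By (14), for large $n\in I_{j\kappa}$,
$$P(Z_n>\tau)\le e^{-pN}+\Big\{K\sum_{l\ge0}4^{-l}q_{j-\kappa-l}(\delta)^\tau\Big\}^k.$$
Under (3) this tends to zero, because $j-\kappa\to\infty$. Since $\|\hat x_n\|\le\sup_{A(2\delta)}\|x\|+Z_n$, we get $\hat x_n\to x_0$ in probability, and hence $E\hat x_n\to x_0$. Now apply Theorem 1.

(b) In this part we do not translate $x_0$ to the origin. If (3) fails, there are $\delta,\beta>0$ and points $x$, with $s=\bar F(x)>0$ arbitrarily small, such that $\bar F(x+\delta)\ge\beta s$. Let $n$ be the largest integer with $r_n/n\ge2s$. Then $n\to\infty$ as $s\to0$, and $r_n\le r_{n+1}<4sn$.

A point $i\le n$ is among the $r_n$ best if $X_i\in A(\delta)$, $\varepsilon_i>x+\delta$, and fewer than $r_n$ of the other $n-1$ errors exceed $x$. These three events are independent, and the last has probability at least $1/2$ by Markov's inequality. Thus, for every nonconstant affine function $\ell$ with $\min_D\ell=0$,
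$$\ell(E\hat x_n)\ge\frac\beta{8n}\sum_{i\le n}E[\ell(X_i)1\{X_i\in A(\delta)\}]\tag{15}$$
for infinitely many $n$.

If $x_0$ is a boundary point, a supporting hyperplane gives such an $\ell$ with $\ell(x_0)=0$. Choose $\gamma>0$ with $\mu(\ell\le\gamma)<p$. By (8) and the design condition, the right side of (15) is eventually at least $\beta p\gamma/2$. Hence $E\hat x_n\not\to x_0$.

If $m(x)=-\delta\|x-x_0\|^2/(\operatorname{diam}D)^2$, then $A(\delta)=D$. The right side of (15) tends to $(\beta/8)\int\ell\,d\mu>0$, which does not depend on $x_0$. It suffices to take an interior $x_0$ with $\ell(x_0)$ below this number. The last assertion of (b) now follows from (a) and Theorem 1.

(c) For $0<s<1$, put $\chi(s)=E(X_1\mid Y_1>y)$, where $P(Y_1>y)=s$. Condition (6) says that $\chi(s)\to x_0$ as $s\to0$. The nesting argument behind (11), together with the binomial variance, gives
$$\|E\hat x_n-\chi(r_n/n)\|\le r_n^{-1/2}.$$
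Also, $\|\chi(s)-\chi(t)\|\le2(1-s/t)$ for $s\le t$. If $n$ is the largest integer with $r_n/n\ge s$, then $r_n/(n+1)<s$, so $\|\chi(s)-\chi(r_n/n)\|\le2/(n+1)$. Hence, when $r_n\to\infty$, condition (6) is equivalent to $E\hat x_n\to x_0$, and Theorem 1 applies.

If $r_n$ is bounded, then $k$ is eventually constant. Lemma 1 with $\theta=1/k$ shows that
$$\text{(5) holds}\iff\sum_jq_j(\delta)<\infty\ \text{ for every }\delta>0.\tag{16}$$
So (5) implies (3), and hence strong consistency by (a). It also implies (6): apply (a) and the preceding paragraph to the sequence $\lceil\sqrt n\rceil$ in place of $r_n$. The necessity of (5) is part of Theorem 1. ∎

**Proof of Corollary 1**

(a) For large $n$ we have $\rho_n(\delta)\le e^{-\delta\lambda(u_n)}$, which proves sufficiency.

Suppose that the stated limit fails. Since $\lambda(u_n)$ is eventually bounded away from zero, there is $B>0$ such that $r_n\{1+\lambda(u_n)\}\le B\log\log n$ for infinitely many $n$. Put $\delta=1/(2B)$, and fix $i_0$ with $u_{i_0}>x_1$. For such $n$ and for $i_0\le i\le\sqrt n$,
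$$\tfrac12\log n\le\int_{u_i}^{u_n}\lambda(x)\,dx\le(u_n-u_i)B\log\log n.$$
For large $n$ this forces $u_i+\delta\le u_n$, and so $\rho_i(\delta)\ge e^{-\delta\lambda(u_n)}$. The series (5) is then at least $(\log n)^{-1/2}\sum_{i_0\le i\le\sqrt n}1/i$, which is unbounded.

(b) Under (3), $\rho_n(\delta)\to0$. If $\liminf r_n/\log\log n>0$, the terms of (5) are eventually at most $n^{-1}(\log n)^{-2}$, and Theorem 2(a) applies.

Otherwise, choose a continuous nondecreasing $\Lambda:[0,\infty)\to[1,\infty)$ that tends to infinity so slowly that $\liminf r_n\Lambda(\log n)/\log\log n=0$. Let $F$ be the law of $\int_0^\xi dt/\Lambda(t)$, where $\xi$ is standard exponential. Its hazard rate increases to infinity, so (3) holds. But $\lambda(u_n)=\Lambda(\log n)$, so (5) fails by (a). By Theorem 1, the estimator is not strongly consistent. ∎

**Proof of Corollary 2**

We have $\bar F(u_{2^j}+\delta)=P\{1/\bar F(\varepsilon_1-\delta)\ge2^j\}$. By (9), condition (7) is therefore equivalent to
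$$\sum_j2^{(\sigma-1)j}q_j(\delta)<\infty\quad\text{for every }\delta>0.$$
Part (a) follows from (16), Theorem 1 and Theorem 2(a).

For (b), let $k\le r<2k$ and apply Lemma 2 with $h=1$. Summed over all large $n$, the probabilities that one of the $r$ best points lies outside $A(2\delta)$ total at most
$$\sum_j2^j\Big\{e^{-p2^j}+K^k\sum_{l\ge0}4^{-l}q_{j-\kappa-l}(\delta)\Big\}\le\sum_j2^je^{-p2^j}+2kK^k\sum_j2^jq_j(\delta).$$
With A2, this proves sufficiency. The argument uses one sample size at a time. It therefore applies to a triangular design, after each row is relabelled so that its points in $A(\delta)$ come first.

For necessity, Fubini's theorem again reduces B2 to B1. Lemma 4 with $h=1$ gives, for large $j$,
$$P\{\|\hat x_n-x_0\|\ge\gamma/(2r)\}\ge p\,q_{j+3}(\delta)/512\qquad(2^{j-1}<n\le2^j).$$
Hence complete convergence forces $\sum_j2^jq_j(\delta)<\infty$. ∎

## 2 Examples

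Thresholds of order $\log\log n$ are hard to see in simulations, so we illustrate the results by exact calculation.

**Example 1** For normal errors, the hazard rate increases to infinity and $\lambda(u_n)$ is of order $\sqrt{\log n}$. By Corollary 1(a) and Theorem 2(a), $\hat x_n$ is strongly consistent for every sequence satisfying R. However, (7) fails with $\sigma=2$. For fixed $r$, strong consistency therefore cannot be obtained by summing the error probabilities over all $n$, as is done in [7] for errors bounded above.

**Example 2** Let $\bar F(x)=\exp\{-x(\log x)^a\}$ for $x\ge1$, where $a>0$. The hazard rate eventually increases to infinity, and $\lambda(u_n)\sim(\log\log n)^a$. The estimator is always weakly consistent. It is strongly consistent if and only if
$$r_n(\log\log n)^{a-1}\to\infty.$$
For $a>1$, one point suffices. For $a=1$, every fixed $r$ fails and every unbounded sequence satisfying R succeeds. For $a<1$, the number of points must grow faster than $(\log\log n)^{1-a}$.

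**Example 3** Assume B2 and let the errors be standard exponential, so that (3) fails. For $y\ge m(x_0)$, the ratio in (6) does not depend on $y$. By Theorem 2(c) and Corollary 1(a), the estimator is strongly consistent if and only if
$$\int(x-x_0)e^{m(x)}\,\mu(dx)=0\quad\text{and}\quad r_n/\log\log n\to\infty.$$
The first condition holds, for instance, when $m$ and $\mu$ are symmetric about $x_0$.

For Cauchy errors, $\rho_n(\delta)\to1$, so (5) imposes the same condition on $r_n$ as in the exponential case. The ratio in (6) tends to $EX_1$ by dominated convergence. Strong consistency thus holds exactly when $x_0=EX_1$ and $r_n/\log\log n\to\infty$. This case shows that the factor $e^{-\delta}$ in (5) cannot be omitted.

## References

[1] CHANGCHIEN G M. Optimization of blast furnace burden distribution[C]//CHAO M T, CHENG P E. Proceedings of the 1990 Taipei Symposium in Statistics. Taipei, 1990: 63–78.

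[2] CHEN H, HUANG M N L, HUANG W J. Estimation of the location of the maximum of a regression function using extreme order statistics[J]. J Multivariate Anal, 1996, 57: 191–214.

[3] BAI Z D, HUANG M N L. On the consistency of the best-r-points-average estimator for the maximizer of a nonparametric regression function[J]. Sankhyā Ser A, 1999, 61: 208–217.

[4] WU Y H, WANG X M. The consistency of BRPA estimation of the maximizer of a multivariate regression function[J]. Chin J Appl Probab Statist, 2000, 16: 299–302.

[5] BAI Z D, CHEN Z H, WU Y H. Convergence rate of the best-r-point-average estimator for the maximizer of a nonparametric regression function[J]. J Multivariate Anal, 2003, 84: 319–334.

[6] GNEDENKO B V. Sur la distribution limite du terme maximum d'une série aléatoire[J]. Ann of Math, 1943, 44: 423–453.

[7] ZHU C H, GAO Q B. Strong consistency of BRPA estimators for maximizer of nonparametric regression function[J]. Journal of Nanjing Normal University (Natural Science Edition), 2015(4): 57–60.

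[8] DEVROYE L, KRZYŻAK A. Random search under additive noise[M]//DROR M, L'ECUYER P, SZIDAROVSZKY F. Modeling Uncertainty. Dordrecht: Kluwer, 2002: 383–417.

[9] BARNDORFF-NIELSEN O. On the limit behaviour of extreme order statistics[J]. Ann Math Statist, 1963, 34: 992–1002.

[10] RESNICK S I, TOMKINS R J. Almost sure stability of maxima[J]. J Appl Probab, 1973, 10: 387–401.

[11] MEUNIER L, CHEVALEYRE Y, RAPIN J, ROYER C W, TEYTAUD O. On averaging the best samples in evolutionary computation. arXiv:2004.11685, 2020.

[12] DEVROYE L. Necessary and sufficient conditions for the pointwise convergence of nearest neighbor regression function estimates[J]. Z Wahrsch Verw Gebiete, 1982, 61: 467–481.
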